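# The Price of Locking in Gossip Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies network averaging when every exchange takes time and locks the two nodes involved. In the loss-network model of Even, Hendrikx and Massoulié, edges attempt calls at Poisson times, and attempts that meet a locked node are lost. We ask how much slower the *best-tuned* loss network can be than the best coordinated schedule. For $n$ nodes and a ratio $\Delta$ between the largest and smallest delays, the answer is $\min(n^2,\Delta)^{1/3}$, up to logarithmic factors. The proof has two parts. 1) We establish a convergence rate for lightly loaded loss networks with exponential holding times, and deduce a tuning that never loses more than this factor. 2) We exhibit a tree on which every choice of intensities and holding times loses this factor. On the same tree, no other algorithm run over a loss network, accelerated or not, avoids a polynomial slowdown.

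## 1 Introduction

Each node $i$ of a connected graph holds a number $x_i(0)$, and all nodes wish to compute
$$\bar x=\frac1n\sum_{i=1}^n x_i(0)=\operatorname*{argmin}_{x\in\mathbb R}\sum_{i=1}^n\big(x-x_i(0)\big)^2 .$$
They do so by gossip: two neighbours $i,j$ replace their values by their mean. This exchange takes a time $\tau_{ij}$, during which neither node can serve another neighbour.

Even, Hendrikx and Massoulié [4] proposed to organize such exchanges as a *loss network*. Each edge attempts calls at its own Poisson rate, and an attempt is dropped if an endpoint is busy. For one explicit choice of intensities, they bound the convergence rate by the eigengap of a Laplacian weighted by local delays. They also ask whether such an eigengap is an intrinsic bottleneck.

The intensities are free parameters, so the limits of one tuning say little about the limits of the model. This raises the following question.

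> If all parameters are chosen optimally, with full knowledge of the network, how much is still lost because locks are taken without coordination?

One might expect a constant, since a constant reduction of the load leaves every node free most of the time. The loss is in fact polynomial. A fast route needs many nodes to be free at once, and uncoordinated slow calls seldom allow this.

### 1.1 Main Contributions

**1.1.1 A cube-root law.** Let $\Delta$ be the ratio between the extreme delays. An optimized eigengap $\gamma^\star$ limits every gossip schedule, and common time slots attain it within a factor $O(\log 2\Delta)$ (Proposition 1). In the worst case, the best loss network misses it by a factor $\min(n^2,\Delta)^{1/3}$, up to logarithms (Theorem 1). The tuning of [4] can miss it by a factor of order $\Delta$.

**1.1.2 A rate for heterogeneous intensities.** Theorem 2 bounds the convergence rate of lightly loaded loss networks with exponential holding times. It allows a fast edge to be activated many times during one neighbouring slow call. Under a simple condition, the rate is the weighted eigengap up to a universal constant, with no degree or logarithmic factor.

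**1.1.3 An obstruction for every tuning.** Theorem 3 gives the matching lower bound on a comb. It holds at every load and for all holding-time laws, including the constant holding times of [4].

Throughout, checking whether a neighbour is busy is free ($\varepsilon=0$ in [4]), and the locks are in their stationary regime. We treat averaging, which is a special case of the dual method CDM of [4]. The lower bounds therefore also apply to CDM.

### 1.2 Related Work

**1.2.1 Gossip with delays and locks.** Boyd et al. [1] analyse instantaneous Poisson gossip and optimize its eigengap. Random matchings as a way to avoid conflicts go back to Ghosh and Muthukrishnan [7]. The closest work to ours is [4], which caps the intensity of an edge by the inverse of the largest adjacent delay. Even, Koloskova and Massoulié [6] analyse stochastic gradient descent on loss networks, with weights limited by the smallest adjacent intensity and by the maximal degree. The paper [5] replaces locks by delayed updates. We know of no earlier lower bound that holds for all tunings of a loss network.

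**1.2.2 Dynamic environments.** Slow calls act as moving obstacles, as in random walk on dynamical percolation [9, 13]. There, edges are refreshed independently at a single rate. Here the obstacles are dependent and have many time scales, and the exponent comes from the gain obtained when they are sparse.

We borrow several tools: flows for Poincaré inequalities [14], coupling bounds on spectral gaps [12], Davies' exponential weights [3], and the Heilmann–Lieb theorem [8], used as in [11].

Section 2 defines the model and states the main theorem. Section 3 proves the upper bound and Section 4 the lower bound.

## 2 Problem Formulation and Notations

### 2.1 Basic assumptions and notations

A *network* is a connected graph $G=(V,E)$ with $n\ge2$ nodes and delays $\tau_e>0$. For weights $q_e\ge0$, let $\gamma(q)$ be the second smallest eigenvalue of the Laplacian with quadratic form $\sum_{(ij)\in E}q_{ij}(x_i-x_j)^2$. Norms are Euclidean, and $\bar x$ also denotes the constant vector. The letters $c,C$ denote positive universal constants.

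A *call* on an edge $e$ locks both endpoints for a *holding time* $\ell$. Calls that share a node never overlap. A call is *complete* if $\ell\ge\tau_e$. In that case the two values are averaged $\tau_e$ time units after the call starts. Only calls that start at nonnegative times act on the values.

A *schedule* is a random family of calls, independent of the values. Its *averaging time* is
$$T=\inf\Big\{t:\ \mathbb E\|x(t)-\bar x\|^2\le\tfrac14\|x(0)-\bar x\|^2\ \text{ for all }x(0)\Big\}.$$

Averaging along $e=(ij)$ is an orthogonal projection $W_e$. Hence the error never increases, and for all $x,y\in\mathbb R^n$,
$$\|W_ex-y\|^2=\|W_e(x-y)\|^2+\|(I-W_e)y\|^2\le\|x-y\|^2+\tfrac12(y_i-y_j)^2. \tag{1}$$

Let $\hat x(t)$ be the vector obtained by applying each complete call at its starting time instead. Let $\tau_{\max}$ be the largest delay among the edges in use. Overlapping calls have disjoint endpoints, so their projections commute. Consequently,
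$$\|x(t+\tau_{\max})-\bar x\|\le\|\hat x(t)-\bar x\|\le\|x(t)-\bar x\|, \tag{2}$$
because each of these vectors is obtained from the next one by further averagings.

### 2.2 Loss networks

An edge is *free* if neither endpoint is locked. A *loss network* is specified by intensities $p_e\ge0$ and laws $\nu_e$ on $(0,\infty)$ with finite means $\bar\ell_e$. Edge $e$ attempts calls at the points of a Poisson process of intensity $p_e$. An attempt is accepted if $e$ is free, and then receives a holding time of law $\nu_e$. All clocks and holding times are independent. The model of [4] with $\varepsilon=0$ is the case $\nu_e=\delta_{\tau_e}$.

The state $\omega$ lists the current calls with their residual times. Put $\lambda_e=p_e\bar\ell_e$. We use the classical product form [2, 10, 15], which says that the following law $\pi$ is invariant:

- The edges carrying a call form a matching $M$, with probability proportional to $\prod_{e\in M}\lambda_e$.
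- Given $M$, the residual times are independent, with densities $r\mapsto\nu_e((r,\infty))/\bar\ell_e$.

Loss networks are always started from $\pi$, so that the calls have no common time origin. Note that
$$\pi(e\in M)=\lambda_e\,\pi(e\text{ free})\le\lambda_e. \tag{3}$$

### 2.3 Coordinated schedules and the price of locking

Call $q\ge0$ *feasible* if $\sum_jq_{ij}\tau_{ij}\le1$ at every node $i$, and define
$$\gamma^\star=\max\{\gamma(q):\ q\text{ feasible}\}.$$
Let $T^\star$ be the infimum of the averaging time over all schedules. Let $T^\star_{\rm LN}$ be the infimum over loss networks.

**Proposition 1 (Coordinated gossip).** *If the delays meet $K$ of the intervals $[2^a,2^{a+1})$, $a\in\mathbb Z$, then*
$$\frac1{2\gamma^\star}\le T^\star\le\frac{1600K}{\gamma^\star}.$$

The proof is in Appendix A. It uses the following observation, which we also need in Section 3.

**Lemma 1.** *Some feasible $q$ satisfies $\gamma(q)\ge\gamma^\star/2$ and vanishes on all edges with $\tau_e>4/\gamma^\star$.*

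*Proof.* Take an optimal $q$. The edges with $\tau_e>4/\gamma^\star$ have total weight at most $\gamma^\star/4$ at each node. Their Laplacian thus has norm at most $\gamma^\star/2$, and we may remove them. ∎

The *price of locking* $\mathsf P(n,\Delta)$ is the supremum of $T^\star_{\rm LN}/T^\star$ over networks with at most $n$ nodes and $\max_e\tau_e\le\Delta\min_e\tau_e$.

**Theorem 1 (Cube-root law).** *For $n\ge2$ and $\Delta\ge1$, let $H=\min(n^2,\Delta)$. Then*
$$c\,\frac{H^{1/3}}{\log 2H}\le\mathsf P(n,\Delta)\le C\,H^{1/3}\log n .$$

## 3 Gossip on Lightly Loaded Loss Networks

### 3.1 Convergence results

In this section $\nu_e$ is exponential with mean $\tau_e$. A call is then complete with probability $\exp(-1)\ge1/3$, and the residual times under $\pi$ also have law $\nu_e$. Define
$$\rho=\max_i\sum_jp_{ij}\tau_{ij},\qquad \Lambda=\max_i\sum_jp_{ij},\qquad \gamma=\gamma(p),\qquad S=\min(n^2,\Lambda/\gamma).$$
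Edges with $p_e=0$ are ignored.

**Theorem 2 (Rate of convergence).** *Assume $\rho\le1/4$ and $\gamma>0$, and let*
$$\mathcal T=\frac1\gamma+\tau_{\max}\big(1+\rho^2S\big).$$
*Then for all $t\ge0$,*
$$\mathbb E\|x(t+\tau_{\max})-\bar x\|^2\le\sqrt n\,\exp(-ct/\mathcal T)\,\|x(0)-\bar x\|^2 .$$

**Corollary 1 (Tuning).** *Consider a network with at most $n$ nodes and delay ratio at most $\Delta$. Take $q$ from Lemma 1 and set $p=\eta q$ with $\eta=H^{-1/3}/4$. Then $\mathcal T\le13H^{1/3}/\gamma^\star$. In particular, $T^\star_{\rm LN}\le CH^{1/3}\log n/\gamma^\star$.*

*Proof.* We have $\rho\le\eta$, $\gamma\ge\eta\gamma^\star/2$, $\tau_{\max}\le4/\gamma^\star$ and $\Lambda\tau_{\max}\le\eta\Delta$. Hence $\tau_{\max}S\le4H/\gamma^\star$, and
$$\gamma^\star\mathcal T\le2/\eta+4+4\eta^2H\le13H^{1/3}.\qquad∎$$

**Comments on the rate.**

1. If $\rho^2\Lambda\tau_{\max}\le1$, then $\mathcal T\le2/\gamma+\tau_{\max}$. With equal delays this condition always holds, and $\mathcal T\le3/\gamma$. The factors $d_{\max}^{-2}\log^{-2}|E|$ in the rate of [4] are absent.
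2. The condition has a simple reading on a path. During one slow call, values diffuse over a distance $\sqrt{\Lambda\tau_{\max}}$, while locked nodes are about $1/\rho$ apart. Locks are harmless if the first length is below the second.
3. Corollary 1 balances the cost $1/\rho$ of calling less often against the cost $\rho^2H$ of obstacles. This balance produces the cube root.

### 3.2 Proof of Theorem 2

The proof has three steps. We first record that the locks are weakly dependent. We then prove a Poincaré inequality that uses only free edges. Finally we apply it to the second moment of the iterates.

Write $\omega+(e,\ell)$ for $\omega$ with an additional call on a free edge $e$. For a bounded measurable function $u$ of the state, with values in $\mathbb R^n$, set
$$\mathcal A(u)=\mathbb E_\pi\sum_{e=(ij)\text{ free}}p_e\big(u_i(\omega)-u_j(\omega)\big)^2,$$
$$\mathcal B(u)=\mathbb E_\pi\sum_{e\text{ free}}\lambda_e\int\|u(\omega+(e,\ell))-u(\omega)\|^2\,\nu_e(d\ell),$$
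and $\operatorname{Var}(u)=\mathbb E_\pi\|u-\mathbb E_\pi u\|^2$.

#### 3.2.1 Step 1: Weak dependence of the locks

**Lemma 2.** *If $\rho\le1/4$, then $\operatorname{Var}(u)\le2\mathcal B(u)$.*

This is a standard coupling estimate, proved in Appendix B.

#### 3.2.2 Step 2: Flows that avoid the locks

**Lemma 3.** *If $\rho\le1/4$ and the coordinates of $u(\omega)$ sum to zero for every $\omega$, then*
$$\mathbb E_\pi\|u\|^2\le\frac8\gamma\,\mathcal A(u)+\big(17+2048\rho^2S\big)\operatorname{Var}(u).$$

*Proof.* Let $g=\mathbb E_\pi u$, which we may assume nonzero. Let $L$ be the Laplacian with weights $p$, and solve $L\zeta=g$. Orient each edge so that $\theta_{ij}=p_{ij}(\zeta_i-\zeta_j)\ge0$. The flow $\theta$ is acyclic, its divergence (outflow minus inflow) is $g$, and
$$\sum_e\theta_e^2/p_e=\langle g,\zeta\rangle\le\|g\|^2/\gamma. \tag{4}$$

Decompose $\theta$ into simple directed paths $\xi$ with weights $w_\xi$. The paths starting at $i$ have total weight $\max(g_i,0)$, and those ending at $i$ have total weight $\max(-g_i,0)$.

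Let $F_i$ be the total weight of the paths through $i$. We have $F_i\le\frac12\sum_j|g_j|\le\frac12\sqrt n\|g\|$. We also have $F_i\le\sum_{e\ni i}\theta_e$, so $F_i^2\le\Lambda\sum_{e\ni i}\theta_e^2/p_e$. Summing either bound over $i$ and using (4) gives
$$\|F\|^2\le2S\|g\|^2. \tag{5}$$

We now cut the paths into overlapping segments. Let $k=\lfloor1/(4\rho)\rfloor$, so that $k\ge1$ and $k\ge1/(8\rho)$. For a path $\xi=(i_0,\dots,i_r)$ and each integer $a$ with $-k<a<r$, form the segment
$$\sigma=(i_{\max(a,0)},\dots,i_{\min(a+k,r)}),\qquad w_\sigma=w_\xi/k .$$
Every edge of $\xi$ lies in exactly $k$ of these segments. Exactly $k$ of them start at $i_0$, and exactly $k$ end at $i_r$. At each interior node, one starts and one ends.

Call a segment free if none of its nodes is locked. By (3), this has probability at least $1-(k+1)\rho\ge1/2$. Define
$$\chi_\sigma=\frac{\mathbf 1\{\sigma\text{ free}\}}{\pi(\sigma\text{ free})}\in[0,2],\qquad \Theta_e=\sum_{\sigma\ni e}w_\sigma\chi_\sigma ,$$
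and let $\psi$ be the divergence of the random flow $\Theta$. Then $\mathbb E_\pi\Theta=\theta$, so $\mathbb E_\pi\psi=g$. Moreover,
$$0\le\Theta_e\le2\theta_e\mathbf 1\{e\text{ free}\},\qquad|\psi_i|\le2|g_i|+2F_i/k .$$
The second bound follows from the count of segment endpoints above. Together with (5), it gives $\|\psi\|^2\le(8+1024\rho^2S)\|g\|^2$.

Finally, write
$$\|g\|^2=\mathbb E_\pi\langle\psi,u\rangle-\mathbb E_\pi\langle\psi,u-g\rangle .$$
The first term equals $\mathbb E_\pi\sum_{i\to j}\Theta_{ij}(u_i-u_j)$. By Cauchy–Schwarz and (4), it is at most $2\|g\|\sqrt{\mathcal A(u)/\gamma}$. The second term is at most $\|g\|\sqrt{(8+1024\rho^2S)\operatorname{Var}(u)}$ in absolute value. Divide by $\|g\|$, square, and use $\mathbb E_\pi\|u\|^2=\|g\|^2+\operatorname{Var}(u)$. ∎

#### 3.2.3 Step 3: Decay of the second moment

Let $P_t$ be the product of projections such that $\hat x(t)=P_tx(0)$. Let $Q=I-\frac1n\mathbf 1\mathbf 1^\top$, and define
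$$u_t(\omega)=\mathbb E\big[P_t^\top QP_t\ \big|\ \omega_0=\omega\big].$$
This matrix has zero row and column sums. We use the Frobenius norm on matrices, and extend $\mathcal A$ and $\mathcal B$ by summing over columns.

Put $\mathcal W_{e,\ell}u=W_euW_e$ if $\ell\ge\tau_e$, and $\mathcal W_{e,\ell}u=u$ otherwise. In both cases $\mathcal W_{e,\ell}$ is an orthogonal projection.

Let $\omega\ominus s$ be the state reached from $\omega$ after time $s$ with no new call, and let $\bar p=\sum_ep_e$. Conditioning on the first attempt gives
$$u_t(\omega)=\exp(-\bar pt)\,Q+\int_0^t\exp(-\bar ps)\sum_ep_e\int(\mathcal J_{e,\ell}u_{t-s})(\omega\ominus s)\,\nu_e(d\ell)\,ds .$$
Here $(\mathcal J_{e,\ell}u)(\omega)$ equals $\mathcal W_{e,\ell}u(\omega+(e,\ell))$ if $e$ is free, and $u(\omega)$ otherwise. It follows that $s\mapsto u_{t-s}(\omega\ominus s)$ is Lipschitz, with derivative almost everywhere equal to
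$$-\sum_{e\text{ free}}p_e\int(\mathcal W_{e,\ell}u^+-u)\,\nu_e(d\ell).$$
In this expression $u$ is the current value, and $u^+$ is the value after adding the call $(e,\ell)$.

Now follow $\|u_{t-s}(\omega_s)\|^2$ along the stationary process. Between accepted calls it evolves according to the derivative above. At an accepted call it jumps by $\|u^+\|^2-\|u\|^2$. Taking expectations, $\Phi(t)=\mathbb E_\pi\|u_t\|^2$ is absolutely continuous, and $\Phi'(t)=-\mathcal D(u_t)$ almost everywhere, where
$$\mathcal D(u)=\mathbb E_\pi\sum_{e\text{ free}}p_e\int\Big(\|u^+\|^2+\|u\|^2-2\langle u,\mathcal W_{e,\ell}u^+\rangle\Big)\nu_e(d\ell).$$

Writing $\mathcal W=\mathcal W_{e,\ell}$, the integrand equals
$$\|\mathcal W(u^+-u)\|^2+\|(I-\mathcal W)u^+\|^2+\|(I-\mathcal W)u\|^2 .$$
This is at least $\frac12\|u^+-u\|^2$. For a complete call it is also at least
$$\|u\|^2-\|W_euW_e\|^2\ge\|u\|^2-\|W_eu\|^2=\|(I-W_e)u\|^2 .$$
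Since $p_e\ge\lambda_e/\tau_{\max}$, and a call is complete with probability at least $1/3$, we obtain
$$\mathcal B(u)\le2\tau_{\max}\mathcal D(u),\qquad\mathcal A(u)\le6\mathcal D(u).$$

Lemmas 2 and 3, applied to each column of $u_t$, now give $\Phi(t)\le C\mathcal T\,\mathcal D(u_t)$. Hence $\Phi(t)\le n\exp(-t/(C\mathcal T))$. With $z=x(0)-\bar x$,
$$\mathbb E\|\hat x(t)-\bar x\|^2=z^\top(\mathbb E_\pi u_t)z\le\sqrt{\Phi(t)}\,\|z\|^2 .$$
The theorem follows from (2). ∎

## 4 A Network That Is Slow for Every Tuning

### 4.1 Lower bounds

Let $m$ be a large multiple of $4$. The *comb* consists of a path $1,\dots,m$, called the *spine*, and a leaf $i'$ attached to each node $i$. Spine edges have delay $1$, and leaf edges have delay $\Delta=m^2$.

The weights $1/3$ on the spine and $1/(3\Delta)$ on the leaf edges are feasible. If $a$ is the mean of $x$ on the spine, Cauchy–Schwarz gives
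$$\|x-a\mathbf 1\|^2\le3m^2\sum_{i<m}(x_{i+1}-x_i)^2+2\sum_i(x_{i'}-x_i)^2 .$$
Thus $\gamma^\star\ge1/(9\Delta)$, and Proposition 1 with $K=2$ yields
$$T^\star\le C\Delta. \tag{6}$$

**Theorem 3 (Gossip on the comb).** *For all intensities and all holding-time laws, the averaging time of the loss network on the comb is at least $c\Delta\,m^{2/3}/\log m$.*

**Proposition 2 (Arbitrary algorithms).** *For every loss network on the comb, there are two nodes with the following property. With probability at least $1/2$, no chain of successive complete calls leads from the first to the second during $[0,\,c\Delta\sqrt{m/\log m}]$.*

**Comments on the bounds.**

1. The tuning of [4] gives every edge of the comb an intensity at most $1/\Delta$. The argument of Appendix A then shows that its averaging time is at least $1/(2\gamma(p))\ge c\Delta m^2$. It loses a factor of order $\Delta$, against $\Delta^{1/3}$, up to a logarithm, for Corollary 1.
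2. Proposition 2 restricts the flow of information. It therefore applies to any algorithm that uses these calls, including the accelerated method of [4]. With coordination, every node can hear from every other within time $2\Delta+2m$: call all leaves, sweep the spine in both directions, and call all leaves again.

### 4.2 Proof of Theorem 3

The idea is a dichotomy. Either some leaf is rarely called, or the spine is always cut by long calls. In the second case, we bound the speed of gossip on the spine alone, and then show that the leaves do not help.

Fix an integer $J\le m$, and let $t=J\Delta/2$. Split $[0,t)$ into $J$ *windows* of length $\Delta/2$. Let
$$b_i=\Delta\,p_{ii'}\,\pi\big((ii')\text{ free}\big)\,\nu_{ii'}([\Delta,\infty)).$$
Then $b_i/\Delta$ is the rate at which complete calls start on the edge $(ii')$. These calls last at least $\Delta$ and do not overlap, so $b_i\le1$. Put $b(A)=\sum_{i\in A}b_i$ and $\beta_i=b_1+\dots+b_i$.

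Suppose first that some $b_i\le1/J$. With probability at least $1/2$, no complete call starts on $(ii')$ before time $t$. Take $x(0)$ to be the indicator of $i'$, and recall that $n=2m$. The expected squared error at time $t$ is at least $\frac12(1-1/n)$ times its initial value. This factor exceeds $1/4$, so $T\ge t$.

From now on, assume that
$$b_i>1/J\quad\text{for all }i. \tag{7}$$

#### 4.2.1 Step 1: Barriers

A spine node $i$ is a *barrier* for a window if, at the start of that window, $(ii')$ carries a call with residual time greater than $\Delta/2$. No spine call involving $i$ can start during that window.

**Lemma 4.** *For every window and every $A\subset\{1,\dots,m\}$, the probability that $A$ contains no barrier is at most $\exp(-b(A)/4)$.*

The proof, which is valid at any load, is in Appendix B.

Let $h=16\log m$. Let $\mathcal G$ be the event that, in every window, every interval $A$ with $b(A)\ge h$ contains a barrier. A union bound over at most $m^3$ pairs of a window and an interval gives $\mathbb P(\mathcal G)\ge1-1/m$.

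In each window, partition the spine into *blocks*: the single barriers and the maximal barrier-free intervals. Every spine call that starts in the window lies inside a block. On $\mathcal G$, the coordinate $\beta$ varies by at most $h$ on each block.

#### 4.2.2 Step 2: Diffusive spreading on the spine

Consider the *spine dynamics*, which applies the complete spine calls at their starting times and ignores the leaves. Assume $J\ge\log m$, and let
$$R=11h\sqrt{J\log m}.$$

**Lemma 5.** *Let $y^a$ follow the spine dynamics from $y^a_i(0)=\mathbf 1\{\beta_i>a\}$. On $\mathcal G$, for all $s\le t$ and all $i$ with $|\beta_i-a|\ge R$,*
$$|y_i^a(s)-y_i^a(0)|\le m^{-3}.$$

*Proof.* Averaging adjacent coordinates of a nondecreasing vector keeps it nondecreasing, and can only increase its partial sums.

Fix a window and a block. Let $y$ be the restriction of $y^a$ to this block at the start of the window, and let $y'$ be the restriction at a later time in the window. The partial sums of $y-y'$ are nonpositive, and its total sum is zero. Since $y'$ is nondecreasing, summation by parts gives $\langle y',y-y'\rangle\ge0$. Therefore
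$$\|y-y'\|^2\le D,\qquad\text{where }D=\|y\|^2-\|y'\|^2. \tag{8}$$

Let $\alpha=h^{-1}\sqrt{(\log m)/J}$ and $w_i=\exp(\alpha(a-\beta_i))$. Let $\bar w$ be the minimum of $w$ on the block. As $\alpha h\le1$, we have $0\le w_i-\bar w\le2\alpha h\bar w$ on the block. By (8) and $\|y+y'\|\le2\|y\|$,
$$\sum_iw_i(y_i'^2-y_i^2)\le\bar w\Big(-D+4\alpha h\sqrt D\,\|y\|\Big)\le4\alpha^2h^2\sum_iw_iy_i^2 .$$

Sum this over the blocks. The quantity $\sum_iw_i(y_i^a)^2$ grows by a factor of at most $1+4\alpha^2h^2$ in each window. It is initially at most $m$, so it never exceeds $m\exp(4\alpha^2h^2J)=m^5$.

If $\beta_i\le a-R$, then $w_i\ge m^{11}$, and so $y_i^a(s)\le m^{-3}$. For $\beta_i\ge a+R$, apply the same argument to $1-y^a$, with the spine reversed and weights $1/w_i$. ∎

#### 4.2.3 Step 3: Restoring the leaves

Take $J=\lfloor c_0m^{2/3}/\log m\rfloor$, where $c_0$ is a small constant. Then
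$$\delta:=R^2J^2/m^2\le Cc_0^3 .$$
Let $a_1=\beta_{m/4}$, $a_2=\beta_{3m/4}$ and $N=a_2-a_1$. By (7), $N>m/(2J)\ge1$. Hence $R/N\le2\sqrt\delta\le1$.

Choose the initial condition
$$x_i(0)=x_{i'}(0)=\varphi_i:=\frac1N\int_{a_1}^{a_2}\mathbf 1\{\beta_i>a\}\,da .$$
At least $m/2$ nodes start at $0$, and at least $m/2$ start at $1$. Thus
$$\|x(0)-\bar x\|^2\ge m/4. \tag{9}$$

Let $y$ follow the spine dynamics from $\varphi$, and extend it to the leaves by the constant values $y_{i'}=\varphi_i$. Let $Z=\{i:\ a_1-R<\beta_i<a_2+R\}$. By linearity and Lemma 5, on $\mathcal G$ we have, for all $s\le t$,
$$|y_i(s)-\varphi_i|\le m^{-3}+\frac{2R}N\mathbf 1\{i\in Z\}. \tag{10}$$

Let $Y$ be the number of complete calls started before time $t$ on the edges $(ii')$ with $i\in Z$. Since $b(Z)\le N+2R+1\le4N$, we have $\mathbb EY\le2NJ$. With probability at least $4/5$, both $\mathcal G$ and $Y\le20NJ$ hold. We work on this event.

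A spine call applies the same projection to $\hat x$ and $y$, so it does not increase $\|\hat x-y\|^2$. By (1), a complete call on $(ii')$ increases it by at most $\frac12(y_i-\varphi_i)^2$. There are at most $mJ$ complete leaf calls in total. Hence (10) gives
$$\|\hat x(t)-y(t)\|^2\le\frac{4R^2}{N^2}Y+mJ\cdot m^{-6}\le\frac{80JR^2}N+1\le160\,\delta m+1 .$$
Inequality (10) also gives $\|y(t)-x(0)\|^2\le32\,\delta m+1$.

For small $c_0$ and large $m$, it follows that $\|\hat x(t)-x(0)\|^2\le m/100$. By (9),
$$\|\hat x(t)-\bar x\|\ge\tfrac45\|x(0)-\bar x\| .$$
Using (2), we conclude that
$$\mathbb E\|x(t)-\bar x\|^2\ge(4/5)^3\|x(0)-\bar x\|^2>\tfrac14\|x(0)-\bar x\|^2 .$$
So $T\ge t=J\Delta/2$ in this case too. ∎

### 4.3 Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* Take $J=\lfloor\sqrt{m/(2h)}\rfloor$ in Section 4.2. If some $b_i\le1/J$, then with probability at least $1/2$ no chain reaches $i'$ before time $t$.

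Otherwise (7) holds, and on $\mathcal G$ every block has fewer than $hJ$ nodes. Within one window, a chain stays in one block and its leaves. A chain from node $1$ thus advances by less than $hJ^2\le m/2$ positions before time $t$, and cannot reach node $m$. ∎

*Proof of Theorem 1.* The upper bound follows from Corollary 1 and $T^\star\ge1/(2\gamma^\star)$.

For the lower bound, we may assume that $H$ is large, since $\mathsf P\ge1$. Let $m$ be the largest multiple of $4$ not exceeding $\sqrt H/2$. The comb has at most $n$ nodes, and its delay ratio is $m^2\le H$. Theorem 3 and (6) give $T^\star_{\rm LN}/T^\star\ge cm^{2/3}/\log m$. ∎

## 5 Conclusion

The optimized eigengap $\gamma^\star$ is a bottleneck for every gossip schedule, and common time slots nearly attain it. Loss networks face a second bottleneck, because slow calls placed at random cut the fast routes. In the worst case it costs $\min(n^2,\Delta)^{1/3}$ up to logarithms, and a single thinning of the optimal intensities achieves this factor.

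Our lower bound covers constant holding times. Our upper bound uses exponential ones, and therefore allows calls that end before their exchange is complete. We have not proved that constant holding times achieve the same exponent. The logarithmic gap in Theorem 1 also remains open, as does the extension of Theorem 2 to general strongly convex objectives and to costly busy-checking.

## References

1. S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. *IEEE Trans. Inform. Theory* 52, 2006.
2. D. Burman, J. Lehoczky, Y. Lim. Insensitivity of blocking probabilities in a circuit-switching network. *J. Appl. Probab.* 21, 1984.
3. E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.* 109, 1987.
4. M. Even, H. Hendrikx, L. Massoulié. Asynchrony and acceleration in gossip algorithms. arXiv:2011.02379.
5. M. Even, H. Hendrikx, L. Massoulié. Asynchronous speedup in decentralized optimization. arXiv:2106.03585.
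6. M. Even, A. Koloskova, L. Massoulié. Asynchronous SGD on graphs: a unified framework for asynchronous decentralized and federated optimization. arXiv:2311.00465.
7. B. Ghosh, S. Muthukrishnan. Dynamic load balancing by random matchings. *J. Comput. System Sci.* 53, 1996.
8. O. Heilmann, E. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.* 25, 1972.
9. J. Hermon, P. Sousi. A comparison principle for random walk on dynamical percolation. *Ann. Probab.* 48, 2020.
10. F. Kelly. Loss networks. *Ann. Appl. Probab.* 1, 1991.
11. J. Lebowitz, B. Pittel, D. Ruelle, E. Speer. Central limit theorems, Lee–Yang zeros, and graph-counting polynomials. *J. Combin. Theory Ser. A* 141, 2016.
12. D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd edition. AMS, 2017.
13. Y. Peres, A. Stauffer, J. Steif. Random walks on dynamical percolation: mixing times, mean squared displacement and hitting times. *Probab. Theory Related Fields* 162, 2015.
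14. A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combin. Probab. Comput.* 1, 1992.
15. S. Zachary. A note on insensitivity in stochastic networks. *J. Appl. Probab.* 44, 2007.

## A Coordinated Schedules: Proof of Proposition 1

**Lower bound.** Fix a schedule and a time $t>0$ at which the inequality defining $T$ holds. Let $q_e$ be the expected number of exchanges performed on $e$ by time $t$, divided by $t$. The exchanges at a node occupy disjoint subintervals of $[0,t]$, so $q$ is feasible.

Let $x(0)\perp\mathbf 1$ be a unit eigenvector for $\gamma(q)$. Applying (1) with $y=x(0)$ at every exchange gives $\mathbb E\|x(t)-x(0)\|^2\le t\gamma(q)/2$. The triangle inequality then yields $1\le\frac12+\sqrt{t\gamma(q)/2}$. Hence
$$t\ge\frac1{2\gamma(q)}\ge\frac1{2\gamma^\star}.$$

**Upper bound.** Take $q$ from Lemma 1. Group the edges of its support into $K'\le K$ nonempty classes $E_a=\{e:\ 2^a\le\tau_e<2^{a+1}\}$, and put $t_a=2^{a+1}$.

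The schedule consists of consecutive independent slots. Each slot picks a class $a$ with probability proportional to $1/t_a$, and lasts $t_a$. The mean slot length is
$$\bar t=\frac{K'}{\sum_a1/t_a}\le\frac8{\gamma^\star}.$$

In a slot of class $a$, each edge $e\in E_a$ proposes itself independently with probability $q_et_a/8$. It makes a complete call if no adjacent edge proposes itself. The proposal probabilities sum to at most $1/4$ at each node, so $e$ makes a call with probability at least $q_et_a/16$. Averaging over the class, this probability is at least $q_e\bar t/(16K)$.

The calls in a slot form a matching. Each slot therefore multiplies the expected squared error by at most
$$1-\frac{\bar t\,\gamma(q)}{32K}\le1-\frac{\bar t\,\gamma^\star}{64K}.$$
After $\lceil192K/(\bar t\gamma^\star)\rceil$ slots, the accumulated factor is below $1/8$. These slots have mean total length at most $200K/\gamma^\star$. By Markov's inequality, they are finished by time $1600K/\gamma^\star$ except with probability at most $1/8$. The expected squared error at that time is at most $\frac18+\frac18$ times its initial value. ∎

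## B Properties of the Stationary Law

**Proof of Lemma 2.** It suffices to treat scalar $u$. Consider an auxiliary Markov process in which residual times are fixed marks. Each call disappears at rate $1$, and a call $(e,\ell)$ appears at rate $\lambda_e\nu_e(d\ell)$ when $e$ is free. This process is reversible with respect to $\pi$, and its Dirichlet form is $\mathcal B$.

Couple two copies, using the same proposed births and the same death clocks for common calls. Each call present in only one copy disappears at rate $1$. A new disagreement arises only when such a call blocks a birth, which happens at rate at most $2\rho$ per disagreeing call. The expected number of disagreements at time $s$ is thus at most $n\exp(-(1-2\rho)s)\le n\exp(-s/2)$.

Hence the semigroup applied to $u-\mathbb E_\pi u$ decays uniformly as $O(\exp(-s/2))$. By the spectral theorem, the spectral measure of $u-\mathbb E_\pi u$ for the negative generator is supported on $[1/2,\infty)$. This gives $\mathcal B(u)\ge\frac12\operatorname{Var}(u)$. ∎

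**Proof of Lemma 4.** We use the Heilmann–Lieb theorem [8]: for any finite graph with edge weights $\lambda_e\ge0$, the sum over matchings
$$\sum_M\ \prod_{e\in M}\lambda_e\prod_{i\text{ not covered by }M}z_i$$
is nonzero whenever every $z_i$ has positive real part.

Let $X$ be the number of barriers in $A$. Let $r_i$ be the probability that a call in progress on $(ii')$ has residual time greater than $\Delta/2$. Summing over the states of the leaf edges shows that $\mathbb Ez^X$ is proportional to the above sum for the spine, with
$$z_i=1+\lambda_{ii'}(1-r_i+r_iz)\quad(i\in A),\qquad z_i=1+\lambda_{ii'}\quad(i\notin A).$$

All zeros of $\mathbb Ez^X$ therefore have negative real part. This polynomial thus factors into linear and quadratic factors with nonnegative coefficients. In other words, $X$ has the law of a sum of independent variables $X_j\in\{0,1,2\}$. Consequently,
$$\mathbb P(X=0)\le\exp\Big(-\sum_j\mathbb P(X_j>0)\Big)\le\exp(-\mathbb EX/2).$$

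By (3) and the law of the residual times, node $i$ is a barrier with probability
$$p_{ii'}\,\pi\big((ii')\text{ free}\big)\int\max(\ell-\Delta/2,0)\,\nu_{ii'}(d\ell)\ge b_i/2 .$$
So $\mathbb EX\ge b(A)/2$, which proves the lemma. ∎
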